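\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SRC}{\mathcal{ALCHOIQ}\mathit{br}}
\newcommand{\BASE}{\mathcal{ALCHIQ}^{\mathsf{Self}}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\TR}{\mathsf{TR}}
\newcommand{\isa}{\sqsubseteq}

\title{The Limits of Static Verification for Graph-structured Data:\\
A Dichotomy for Connected First-Order Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
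Static verification asks whether an action preserves given integrity
constraints on every finite graph. Ahmetaj, Calvanese, Ortiz and \v{S}imkus
decide it by regression, for constraints and actions written in an expressive
Description Logic. We study how far their action language can be extended. We
work in their logic, with the identity role and inverses of complex roles
added, and consider all first-order updates that are \emph{connected}: they
treat the components of a graph independently and attach every node they create
to an existing one. We prove that adding such an update keeps static
verification decidable if and only if all nominal-free concepts can be regressed
through it. A connected update that creates no nodes is either already definable
by actions or makes verification undecidable. For the update that stores the
answers to a connected conjunctive query as new nodes, verification is decidable
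exactly when the core of the query is free-connex acyclic. These results rest on
a maximality theorem for the logic itself: every connected first-order concept
or role constructor that it cannot already express on finite graphs makes finite
satisfiability undecidable.
\end{abstract}

\section{Introduction}

Graph-structured data (GSD) are usually subject to integrity constraints, and
they are changed by programs that are expected to respect these constraints.
Checking this expectation once, for all legal databases, is the problem of
\emph{static verification}. Ahmetaj, Calvanese, Ortiz and \v{S}imkus
\cite{ACOS} showed that Description Logics (DLs) are well suited to it. They
view a database as a finite interpretation, write constraints in the DL $\SRC$,
and let actions insert and delete the instances of complex concepts and roles.
Their algorithm uses \emph{regression}: a constraint on the state after an
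action is rewritten into a constraint, in the same logic, on the state before
it.

Update languages for graph databases offer much more. They select data by joins
and cyclic patterns, and they create nodes for the matches they find. Regression
through such updates generally leads out of the logic, and a recent adaptation
of the method to SHACL excludes the composition of edges to obtain decidability
\cite{AKOPS}. The failure of one method, however, says little about the problem
itself. This leaves several questions:
\begin{itemize}
\item Which further updates can be allowed without losing decidability?
\item Can some of them be verified although regression fails for them?
\item Could regression be rescued by moving to a stronger decidable DL?
\end{itemize}

We answer these questions for all first-order updates and constructors that are
\emph{connected}. This means that they act on each component of the graph
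separately and, in the case of updates, link each created node to an old one.
They may use cyclic patterns, negation and any alternation of quantifiers. Our
base logic $\LL$ is $\SRC$ with the identity role and inverses of complex roles.

We first show that $\LL$ is maximal. Any connected first-order concept or role
constructor is either expressible in $\LL$ on finite interpretations, or makes
finite satisfiability undecidable (Theorem~\ref{thm:max}). Undecidability
results of this kind have so far been proved for one constructor at a time.
Vardi \cite{Vardi} explained the decidability of modal logics by their tree
model property, and our theorem is a converse in this setting: a connected
constructor that keeps $\LL$ decidable cannot distinguish a finite graph from
its locally tree-like unfoldings. We also classify new connected first-order
\emph{axioms}. Added to TBoxes without individuals, each of them makes finite
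satisfiability either \textsc{ExpTime}-complete or undecidable
(Theorem~\ref{thm:axioms}).

We then show that regression is a complete method. Static verification with a
connected first-order update is decidable exactly when nominal-free concepts can
be regressed through that update (Theorem~\ref{thm:sv}). Among the connected
updates that create no nodes, these are just the ones that the actions of
\cite{ACOS}, taken over $\LL$, already define (Theorem~\ref{thm:fixed}). With
node creation the decidable side is larger. The answers to a connected
conjunctive query can be stored as a reified relation, without losing
decidability, if and only if the core of the query is free-connex acyclic
(Theorem~\ref{thm:joins}).

The main difficulty is to obtain an undecidability proof from a formula about
which we know only that it is not a concept. We use an extremal argument. Among
the graphs of bounded degree on which the formula behaves differently than on
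trees, we choose one that is locally unfolded as far as possible. It still has a
cycle, and the formula prevents this cycle from being unfolded. Copies of the
cycle can then be glued into a grid.

\section{A DL for Constraints and Actions}

Let $A$ range over concept names, $p$ over role names, and $t,t'$ over
individual names and variables. The roles and concepts of $\LL$ are
\begin{align*}
r &::= p \mid \m{id} \mid \{(t,t')\} \mid r^- \mid r\cup r \mid r\setminus r
       \mid r|_C,\\
C &::= A \mid \top \mid \{t\} \mid \neg C \mid C\sqcap C \mid {\geq}n\,r.C.
\end{align*}
Here $\m{id}$ is the identity relation, and $r|_C$ consists of the pairs of $r$
whose second element is in $C$. The rest of the semantics is standard, without
the unique name assumption. We use the usual abbreviations, together with
$r\cap s$ for $r\setminus(r\setminus s)$ and $\exists p.\m{Self}$ for
$\exists(p\cap\m{id}).\top$.

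A \emph{formula} is a Boolean combination of concept inclusions, role inclusions
and assertions $t:C$ and $(t,t'):r$. It is a \emph{knowledge base} (KB) if it
has no variables. A concept or role is \emph{pure} if it has neither individual
names nor variables. A \emph{TBox} is a conjunction of inclusions between pure
expressions. It is in $\BASE$ if its only roles, outside concepts
$\exists p.\m{Self}$, are role names and their inverses.

By introducing a predicate for each subexpression, KBs translate in polynomial
time into two-variable logic with counting, and TBoxes into its guarded
fragment. Finite satisfiability is therefore in \textsc{NExpTime} for KBs
\cite{PH05} and in \textsc{ExpTime} for TBoxes \cite{PH07}.

Actions are as in \cite{ACOS}. The \emph{basic actions} $A\oplus C$,
$A\ominus C$, $p\oplus r$ and $p\ominus r$ add the current instances of the
right-hand side to the name on the left, or remove them from it. \emph{Actions}
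are built from these by composition $\alpha_1\cdot\alpha_2$ and by conditionals
$\K\,?\,\alpha_1[\alpha_2]$, which run $\alpha_1$ if the formula $\K$ holds and
$\alpha_2$ otherwise. An empty second branch is omitted. If the name $E$ does
not occur in $X$, we write $E:=X$ for $(E\ominus E)\cdot(E\oplus X)$. Variables
are parameters, to be replaced by individual names before execution. An action
is \emph{$\K$-preserving} if all its ground instances map finite models of $\K$
to models of $\K$.

\section{First-Order Updates}

A \emph{signature} $\Sigma$ is a finite set of concept and role names. A
\emph{query} over $\Sigma$ is a first-order formula $q(x_1,\dots,x_k)$, where
$k\geq1$, with equality and without constants. Its set of answers in $\I$ is
$q^\I$.

\begin{definition}[Connected and expressible queries]
A query $q$ is \emph{connected} if $q^{\I\uplus\J}=q^\I\cup q^\J$ for all finite
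$\Sigma$-interpretations $\I,\J$ with disjoint domains. A unary (binary) query
is \emph{expressible} if some pure concept (role) agrees with it on all finite
interpretations.
\end{definition}

Pure concepts and roles are connected, and so is every conjunctive query whose
atoms connect all its variables. Connected unary queries are closed under the
Boolean operations. An expressible query can be expressed within its own
signature, by replacing all other names with empty concepts and roles.

An update redefines names by queries, and it may create nodes for the answers to
further queries.

\begin{definition}[Update]\label{def:update}
A \emph{(first-order) update} $\beta$ over $\Sigma$ has finitely many
\emph{tags} $f$, each with a query $\delta_f$ of some arity $k_f$. One tag,
$\m{old}$, has the query $x=x$. It also has a $k_f$-ary query for each concept
name in $\Sigma$ and tag $f$, and a $(k_f+k_g)$-ary query for each role name in
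$\Sigma$ and tags $f,g$. All these queries are over $\Sigma$.

The domain of $\beta(\I)$ consists of the pairs $(f,\bar a)$ with
$\bar a\in\delta_f^\I$. We identify $(\m{old},a)$ with $a$; the other pairs are
\emph{new} nodes. The names in $\Sigma$ are interpreted on this domain by
evaluating their queries in $\I$. All other names, including individual names,
keep their interpretation. The update is \emph{connected} if, for finite
$\Sigma$-interpretations,
\begin{enumerate}
\item[(U1)] $\beta(\I\uplus\J)=\beta(\I)\uplus\beta(\J)$, and
\item[(U2)] each new node of $\beta(\I)$ is linked to an old node, in either
direction, by a role name in $\Sigma$.
\end{enumerate}
\end{definition}

A parameter $x$ can be passed to an update by executing $A:=\{x\}$ before it.
Our main example of node creation stores the result of a query as a reified
relation.

\begin{definition}[Materialization]
Let $q$ be a connected $k$-ary query in which the names
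$P_1,\dots,P_k,\m{arg},\m{next}$ do not occur. The update $\m{mat}(q)$ empties
these names and creates nodes $(1,\bar a),\dots,(k,\bar a)$ for each answer
$\bar a$. It puts $(i,\bar a)$ in $P_i$, with an $\m{arg}$-edge to $a_i$ and, if
$i<k$, a $\m{next}$-edge to $(i+1,\bar a)$. Nothing else changes.
\end{definition}

\begin{example}\label{ex:updates}
Suppose that employees work for projects, projects are funded by agencies, and
some employees advise agencies. Let
$j(x,y,z)=\m{worksFor}(x,y)\land\m{fundedBy}(y,z)$. The following updates are
connected:
\begin{itemize}
\item $\beta_1$ sets $\m{Conflict}$ to the answers of
$\exists y,z\,(j(x,y,z)\land\m{advises}(x,z))$;
\item $\beta_2$ sets $\m{paidBy}$ to the answers of $\exists y\,j(x,y,z)$;
\item $\beta_3=\m{mat}(j)$ and $\beta_4=\m{mat}(\exists y\,j)$.
\end{itemize}
After $\beta_3$, the inclusion
\[
\m{Empl}\isa{\leq}3\,\m{arg}^-.(P_1\sqcap
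  \exists\m{next}.\exists\m{next}.\exists\m{arg}.\m{Public})
\]
says that each employee is the first entry of at most three triples with a
public agency.
\end{example}

For a connected update $\beta$ and a pure concept $C$, possibly with names
outside $\Sigma$, let $\beta^{-1}C$ be the query that returns the old nodes in
$C^{\beta(\I)}$. A first-order formula for it can be computed in the usual way,
by replacing quantifiers with quantifiers over tagged tuples and atoms with
their defining queries. By (U1), this query is connected.

\begin{definition}
A connected update $\beta$ \emph{admits regression} if $\beta^{-1}C$ is
expressible for every pure concept $C$.
\end{definition}

\section{Capturing Queries by Concepts}

We next characterize the expressible queries. The tools in this section adapt
those of Otto \cite{Otto04,Otto19}; proofs are in the appendix.

Fix a signature $\Sigma$, and let $\Sigma^\pm$ consist of its role names and
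their inverses. The \emph{type} of a node $u$ records its concept names and the
role names containing $(u,u)$. The \emph{type} of a pair $(u,v)$ of distinct
nodes is the set of roles in $\Sigma^\pm$ containing it. The nodes are
\emph{adjacent} if this set is nonempty, so adjacency is defined by the role
$\m{Adj}_\Sigma=(\bigcup\Sigma^\pm)\setminus\m{id}$. Distance, degree and cycles
refer to this simple undirected graph; in particular, cycles have length at
least three. The \emph{girth} is the least length of a cycle, or $\infty$ if
there is none. The \emph{ball} $N_\rho(\bar a)$ is the subinterpretation induced
by the nodes at distance at most $\rho$ from an entry of $\bar a$.

\begin{definition}[Covering]
A \emph{covering} $\pi:\J\to\I$ is a map that preserves the types of nodes and
of adjacent pairs, and sends the neighbors of each node $u$ bijectively to the
neighbors of $\pi(u)$. We call $\J$ a \emph{cover} of $\I$ and say that $u$ lies
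\emph{over} $\pi(u)$.
\end{definition}

A walk from $\pi(u)$ has a unique \emph{lift} to a walk from $u$. A covering
remains a covering when names are removed from the signature.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] Let $\pi:\J\to\I$ be a covering, and let $C$ and $r$ be pure and over
$\Sigma$. Then $u\in C^\J$ iff $\pi(u)\in C^\I$. Moreover, $(u,v)\in r^\J$ iff
$u,v$ are equal or adjacent and $(\pi(u),\pi(v))\in r^\I$.
\item[(b)] For every finite $\I$ and every $g$, there is a surjective covering
$\J\to\I$ with $\J$ finite and of girth greater than $g$.
\end{enumerate}
\end{lemma}

Every connected query has a counterpart in the DL, its \emph{shadow}, which is
correct wherever the graph looks like a tree.

\begin{lemma}\label{lem:shadow}
From a connected unary query $q$ one can compute a radius $\rho\geq1$ and a pure
concept $q^*$ with the following properties, for all finite $\I$ and nodes $a$.
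\begin{enumerate}
\item[(a)] The membership of $a$ in $q$, and in $q^*$, is the same in $\I$ as in
$N_\rho(a)$.
\item[(b)] If $N_\rho(a)$ has no cycle, then $a\in q^\I$ iff $a\in(q^*)^\I$.
\end{enumerate}
Also, $(\neg q)^*$ is equivalent to $\neg q^*$. For a connected binary query $q$
there are a radius $\rho$ and a pure role $q^*$ that contains only adjacent
pairs, and agrees with $q$ on all adjacent pairs $(a,a')$ for which
$N_\rho(a,a')$ has no cycle.
\end{lemma}

If the girth exceeds $2\rho+1$, no ball $N_\rho(a)$ has a cycle, so a unary $q$
agrees with $q^*$ at every node. Call a unary query $q$ \emph{invariant} if
$q^\J=\pi^{-1}(q^\I)$ for all coverings $\pi:\J\to\I$ between finite
interpretations.

\begin{lemma}\label{lem:expr}
\begin{enumerate}
\item[(a)] A connected unary query $q$ is expressible iff it is invariant, iff
it agrees with $q^*$ on all finite interpretations.
\item[(b)] A connected binary query $q$ is expressible iff the unary query
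$\exists y\,(q(x,y)\land s(x,y))$ is, where $s$ is a fresh role name.
\end{enumerate}
\end{lemma}

\section{Extending the Logic}

This section contains the central argument. Let $Z=u_0u_1\cdots u_\ell$, with
$u_\ell=u_0$, be a cycle in $\HH$. A covering $\J\to\HH$ \emph{closes} $Z$ if
the lift of $Z$ from every node over $u_0$ returns to that node. In general a
lift need not return, as the covering of a triangle by a hexagon shows. The next
lemma finds a cycle whose lifts must return.

\begin{lemma}\label{lem:force}
Fix numbers $\rho$ and $D$. Let $\PP$ be a nonempty class of pairs $(\I,a)$ such
that $\I$ has degree at most $D$ and $N_\rho(a)$ has a cycle. Choose
$(\HH,b)\in\PP$ so that $N_{\rho+1}(b)$ has as many nodes as possible, and let
$Z$ be a cycle in $N_\rho(b)$. If $\pi:\J\to\HH$ is a covering and
$(\J,b')\in\PP$ for all $b'$ over $b$, then $\pi$ closes $Z$.
\end{lemma}

\begin{proof}
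The maximum exists because the degree is bounded. Let $w$ lie over $u_0$.
Lifting a shortest path from $u_0$ to $b$ gives a node $b'$ over $b$ with
$w\in N_\rho(b')$. Since walks project and lift, $\pi$ maps $N_{\rho+1}(b')$
onto $N_{\rho+1}(b)$. By maximality, this map is a bijection.

For $u\in N_\rho(b)$, let $\hat u$ be the unique node of $N_{\rho+1}(b')$ over
$u$. Lifting a shortest path from $b$ to $u$ shows that $\hat u\in N_\rho(b')$.
Hence the neighbor of $\hat u_i$ over $u_{i+1}$ belongs to $N_{\rho+1}(b')$, and
must be $\hat u_{i+1}$. The lift of $Z$ from $w=\hat u_0$ therefore ends in
$\hat u_\ell=w$.
\end{proof}

One such cycle suffices to encode tilings. A \emph{domino system} is a finite
set of tiles with horizontal and vertical compatibility relations $\m{Hor}$ and
$\m{Ver}$. It has a \emph{periodic tiling} if it tiles some torus
$\mathbb{Z}_n\times\mathbb{Z}_n$. By a theorem of Gurevich and Koryakov
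\cite{GK72,BGG97}, no decidable set contains all systems with a periodic tiling
while excluding all systems that do not tile $\mathbb{N}\times\mathbb{N}$. In
particular, the existence of a periodic tiling is undecidable.

A \emph{copy} of a query is obtained by renaming its signature injectively. For
a unary query $\theta$, we write $\top\isa\theta$ for $\forall x\,\theta(x)$.

\begin{lemma}\label{lem:grid}
Let $\theta$ be a connected unary query over $\Sigma$, and let $\HH$ be a finite
model of $\top\isa\theta$. Suppose $\HH$ has a cycle $Z$ that is closed by every
covering $\J\to\HH$ in which $\J$ is a finite model of $\top\isa\theta$. Fix
eight copies $\theta^c$ of $\theta$ over disjoint signatures $\Sigma^c$. From a
domino system one can compute an $\BASE$ TBox $\T$ such that
$\T\land\bigwedge_c(\top\isa\theta^c)$ has a finite model iff the system has a
periodic tiling.
\end{lemma}

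\begin{proof}
Let $Z=u_0\cdots u_\ell$. We index the copies by \emph{colors}
$c\in\{0,1\}^2\times\{\text{lower},\text{upper}\}$, and write $r^c$ for the copy
of $r\in\Sigma^\pm$. For each color, take concept names $V^c_u$ for the nodes
$u$ of $\HH$, and role names $e^c_{uv}$ for its ordered pairs of adjacent nodes.
Let $\m{type}^c_u$ describe the type of $u$ over $\Sigma^c$, as a conjunction of
concept names, $\m{Self}$ concepts and their negations. The first group of
axioms describes covers of $\HH$. For all $c$, $u$, $v$ and $r\in\Sigma^\pm$:
\begin{align}
V^c_u&\isa\m{type}^c_u,\qquad V^c_u\isa\neg V^c_v\ \text{ if }u\neq v,
  \label{ax:type}\\
V^c_u&\isa\forall r^c.\textstyle\bigsqcup\{V^c_{v'}\mid(u,v')\in r^\HH\},
  \label{ax:all}\\
V^c_u&\isa{\leq}1\,r^c.V^c_v\quad\text{if }(u,v)\in r^\HH,\label{ax:one}\\
V^c_u&\isa\exists e^c_{uv}.V^c_v\quad\text{if $u,v$ are adjacent},
  \label{ax:some}\\
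e^c_{uv}&\isa r^c\quad\text{if $u,v$ are adjacent and }(u,v)\in r^\HH.
  \label{ax:sub}
\end{align}
The second group glues the lifts of $Z$ together, using role names $\m{east}$,
$\m{north}$, $\m{back}$, $g$ and a concept name $G$:
\begin{gather*}
e^c_{u_0u_1}\isa\m{east},\quad e^c_{u_1u_2}\isa\m{north}
  \qquad\text{for lower }c,\\
e^c_{u_0u_1}\isa\m{north},\quad e^c_{u_1u_2}\isa\m{east}
  \qquad\text{for upper }c,\\
e^c_{u_iu_{i+1}}\isa\m{back}\qquad\text{for all $c$ and }2\leq i<\ell,\\
\top\isa{\leq}1\,\m{east}.\top\sqcap{\leq}1\,\m{north}.\top
  \sqcap{\leq}1\,\m{back}^-.\top\sqcap\exists g.G,\\
G\isa\forall\m{east}.G\sqcap\forall\m{north}.G\sqcap
  \Big(\bigsqcup_{c\text{ lower}}V^c_{u_0}\Big)\sqcap
  \Big(\bigsqcup_{c\text{ upper}}V^c_{u_0}\Big).
\end{gather*}
The last group has a concept name $D_t$ for each tile $t$. It makes these names
pairwise disjoint and contains
\[
G\isa\bigsqcup_tD_t,\qquad
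D_t\isa\Big(\forall\m{east}.\bigsqcup_{(t,t')\in\m{Hor}}D_{t'}\Big)\sqcap
       \Big(\forall\m{north}.\bigsqcup_{(t,t')\in\m{Ver}}D_{t'}\Big).
\]

\emph{From models to tilings.} Take a finite model and a color $c$, and let
$w\in V^c_u$. For each neighbor $v$ of $u$, fix a witness $w_v$ for
\eqref{ax:some}. By \eqref{ax:type}, \eqref{ax:all} and \eqref{ax:sub}, we have
$w_v\neq w$, and the $\Sigma^c$-type of $(w,w_v)$ is the copy of the type of
$(u,v)$.

These are all the $\Sigma^c$-neighbors of $w$. Indeed, let $w'\neq w$ be an
$r^c$-successor of $w$. By \eqref{ax:all}, $w'\in V^c_v$ for some $v$ with
$(u,v)\in r^\HH$. If $v=u$, then $w$ has an $r^c$-loop by \eqref{ax:type}, and
$w,w'$ violate \eqref{ax:one}. So $v$ is a neighbor of $u$, and \eqref{ax:one}
gives $w'=w_v$.

Thus the nodes in $\bigcup_uV^c_u$, if there are any, form a union of components
of the $\Sigma^c$-reduct, and sending $V^c_u$ to $u$ is a covering of $\HH$. As
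$\theta$ is connected, this cover satisfies $\top\isa\theta^c$. Hence it closes
$Z$: each node of $V^c_{u_0}$ starts a closed walk along
$e^c_{u_0u_1},\dots,e^c_{u_{\ell-1}u_\ell}$.

Now let $z\in G$. A lower color and an upper color give walks
\[
z\xrightarrow{\m{east}}\cdot\xrightarrow{\m{north}}y
 \xrightarrow{\m{back}^{\ell-2}}z
\qquad\text{and}\qquad
z\xrightarrow{\m{north}}\cdot\xrightarrow{\m{east}}y'
 \xrightarrow{\m{back}^{\ell-2}}z.
\]
Since $\m{back}^-$ is functional, $y=y'$. So $\m{east}$ and $\m{north}$ are
commuting total functions on the nonempty set $G$, and the tiles at the nodes
$\m{east}^i\m{north}^j(z)$ form a tiling of $\mathbb{N}\times\mathbb{N}$. As $G$
is finite, there is $n\geq1$ for which $\m{east}^n$ and $\m{north}^n$ are
idempotent. Both fix the node $\m{east}^n\m{north}^n(z)$, and starting from this
node we obtain a periodic tiling.

\emph{From tilings to models.} Take a tiling of
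$\mathbb{Z}_n\times\mathbb{Z}_n$. By doubling $n$ we may assume that it is even.
Let $G$ be this torus, with the evident $\m{east}$, $\m{north}$ and $D_t$. For
each $z\in G$, add a $\m{back}$-path of length $\ell-2$ from $z+(1,1)$ to $z$,
through $\ell-3$ fresh nodes. This path completes two cycles of length $\ell$
starting at $z$. The one through $z+(1,0)$ gets the color
$(z\bmod2,\text{lower})$, and the one through $z+(0,1)$ gets
$(z\bmod2,\text{upper})$. Cycles of the same color have no node in common.

For each cycle, of color $c$ say, add a copy of $\HH$ over $\Sigma^c$. Identify
$u_0,\dots,u_{\ell-1}$ with the nodes of the cycle, in order, and keep the other
nodes fresh. Let $V^c_u$ and $e^c_{uv}$ consist of the copies of $u$ and of
$(u,v)$. Next, add fresh nodes until the size of the domain is a multiple of
that of $\HH$. For each $c$, the nodes outside $\bigcup_uV^c_u$ can then be
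partitioned into further copies of $\HH$ over $\Sigma^c$; these receive no
$V^c$-labels or $e^c$-edges. Finally, give each node a $g$-edge into $G$.

The result satisfies $\T$. Each $\Sigma^c$-reduct is a disjoint union of copies
of $\HH$, so it satisfies $\top\isa\theta^c$ by connectedness.
\end{proof}

An \emph{instance} of a query is obtained by substituting concepts and roles for
its names. We write $\LL+q$ for the logic in which the instances of a unary
(binary) query $q$ may be used as concepts (roles).

\begin{theorem}\label{thm:max}
Let $q$ be a connected unary or binary query.
\begin{enumerate}
\item[(i)] Finite satisfiability in $\LL+q$ is decidable iff $q$ is expressible.
\item[(ii)] If $q$ is unary and not expressible, then, for $\tilde q=q$ or for
$\tilde q=\neg q$, finite satisfiability is already undecidable for conjunctions
$\T\land\bigwedge_c(A^c\isa\tilde q^{\,c})$. Here $\T$ is an $\BASE$ TBox, the
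$A^c$ are concept names, and the $\tilde q^{\,c}$ are eight fixed copies of
$\tilde q$.
\item[(iii)] If $q$ is not expressible and $q^{\I\uplus\J}=q^\I\cup q^\J$ holds
for infinite interpretations as well, then unrestricted satisfiability in
$\LL+q$ is also undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) By Lemma~\ref{lem:expr}(a), $q$ and $q^*$ disagree at a node of some finite
interpretation, of degree $D$ say. Negating $q$ if necessary, assume that this
node is in $q$ and not in $q^*$. Let $\PP$ consist of the pairs $(\I,a)$ where
$\I$ is finite, has degree at most $D$, and $a\in q^\I\setminus(q^*)^\I$. By
Lemma~\ref{lem:shadow}(b), $N_\rho(a)$ has a cycle for each such pair. Take
$(\HH,b)$ and $Z$ as in Lemma~\ref{lem:force}.

For a fresh concept name $A$, put $\theta(x)=\neg A(x)\lor q(x)$ and
$A^\HH=\{b\}$. Then $\HH\models\top\isa\theta$. Let $\J$ be a finite model of
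$\top\isa\theta$ covering $\HH$. Its degree is at most $D$. A node $b'$ over $b$
is in $A$, hence in $q$, and by Lemma~\ref{lem:cover}(a) it is not in $q^*$. So
$(\J,b')\in\PP$, and the covering closes $Z$. Lemma~\ref{lem:grid} now gives
(ii).

(i) The instances of an expressible query can be eliminated from a KB, innermost
first. If $q$ is unary and not expressible, use (ii). If it is binary and not
expressible, apply (ii) to the concept $\exists(q\cap s).\top$ of $\LL+q$, which
is connected and, by Lemma~\ref{lem:expr}(b), not expressible.

(iii) As in (i), we may assume that $q$ is unary. Under the additional
hypothesis, the proof of Lemma~\ref{lem:shadow}(a) applies to all
interpretations. Admit infinite interpretations to $\PP$. If $(\I,a)$ is in the
enlarged class, then $(N_{\rho+1}(a),a)$ is a finite member. So $N_\rho(a)$
still has a cycle, and $(\HH,b)$ is still maximal. Hence $Z$ is closed also by
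coverings from infinite models of $\top\isa\theta$. The proof of
Lemma~\ref{lem:grid} then extracts a tiling of $\mathbb{N}\times\mathbb{N}$ from
any model, while a periodic tiling yields a model. The claim follows from the
theorem of Gurevich and Koryakov.
\end{proof}

A new axiom $\top\isa\theta$ is weaker than a new constructor, since it cannot
be negated or applied to selected nodes. An \emph{instance} of the axiom is
obtained by substituting pure concepts and roles for its names. Here some proper
extensions are decidable, and the same two lemmas tell us which.

\begin{theorem}\label{thm:axioms}
Fix a connected unary query $\theta$. If every finite model of $\top\isa\theta$
satisfies $\top\isa\theta^*$, then finite satisfiability of TBoxes with
instances of $\top\isa\theta$ is \textsc{ExpTime}-complete. Otherwise it is
undecidable, already for $\BASE$ TBoxes with eight copies of the axiom.
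\end{theorem}

\begin{example}
The condition says that finite covers of large girth of a finite model are again
models. It holds for an axiom that forbids all matches of a connected
conjunctive query, since coverings are homomorphisms. It fails for transitivity,
since a transitive triangle has no transitive cover of large girth.
\end{example}

\section{Static Verification}

For a finite set $\B$ of connected updates, we allow the members of $\B$ as
additional basic actions and consider the following problem.
\begin{itemize}
\item[] SV($\B$): given such an action $\alpha$ and a KB $\K$ of $\LL$, decide
whether $\alpha$ is $\K$-preserving.
\end{itemize}
The updates are added exactly as they stand. We do not close $\B$ under
renaming, and we do not allow their queries in constraints or conditions.

\begin{theorem}\label{thm:sv}
Let $\B$ be a finite set of connected updates. Then \textup{SV($\B$)} is
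decidable iff every member of $\B$ admits regression. If a connected update
$\beta$ does not admit regression, \textup{SV($\{\beta\}$)} is undecidable even
for the fixed KB $F\isa\bot$, where $F$ is a concept name.
\end{theorem}

\begin{proof}
Suppose that $\beta$, over $\Sigma$, admits regression. Given a KB $\K$, we
compute a KB $\TR_\beta(\K)$ that holds in a finite $\I$ iff
$\beta(\I)\models\K$. It suffices to treat one inclusion or assertion at a time.
Each can be written as $\top\isa C$. For example, $r\isa s$ becomes
$\top\isa\neg\exists(r\setminus s).\top$, and $(o,o'):r$ becomes
$\top\isa\neg\{o\}\sqcup\exists r.\{o'\}$.

Obtain a pure concept $C'$ from $C$ by replacing nominals and singleton roles
with fresh names, and let $C''=C'\sqcap\forall\m{Adj}_\Sigma.C'$. By (U2), all
nodes of $\beta(\I)$ are in $C'$ iff all old nodes are in $C''$. By
Lemma~\ref{lem:expr}(a), this holds iff
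\[
\I\models\top\isa(\beta^{-1}C'')^*.
\]
This inclusion is computable by Lemma~\ref{lem:shadow}. We substitute the
nominals and singleton roles back into it, which is correct because $\beta$
changes neither the fresh names nor the individuals.

The other actions are regressed as in \cite{ACOS}. The four basic actions
substitute $A\sqcup C$, $A\sqcap\neg C$, $p\cup r$ or $p\setminus r$ for the
modified name. Composition gives $\TR_{\alpha_1}(\TR_{\alpha_2}(\K))$, and a
conditional with test $\K_1$ gives
$(\K_1\land\TR_{\alpha_1}(\K))\lor(\neg\K_1\land\TR_{\alpha_2}(\K))$. Let
$\alpha'$ result from $\alpha$ by replacing its variables with distinct fresh
individual names. These can denote any nodes, so $\alpha$ is $\K$-preserving iff
$\K\land\neg\TR_{\alpha'}(\K)$ has no finite model. This is decidable.

Conversely, suppose that $q=\beta^{-1}C$ is not expressible. Let $\Gamma$ be the
set of names of $\beta$ and $C$. Since $\beta^{-1}(\neg C)$ is $\neg q$, we may
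assume that Theorem~\ref{thm:max}(ii) holds with $\tilde q=q$. Consider an input
\[
\Phi=\T\land\textstyle\bigwedge_c(A^c\isa q^c),
\]
with names disjoint from $\Gamma$, and write $E^c$ for the copy of $E\in\Gamma$
used in $q^c$. We use $\Gamma$ as a work area in which the eight copies are
evaluated in turn. With fresh concept names $M^c$ and $F$, let $\alpha_c$
execute $E:=E^c$ for all $E\in\Gamma$, then $\beta$, and then $M^c:=C$. Put
\[
\alpha=\T\,?\,\Big(\alpha_{c_1}\cdots\alpha_{c_8}\cdot
 \big(\textstyle\bigwedge_c(A^c\isa M^c)\,?\,(F\oplus\top)\big)\Big).
\]
Run $\alpha$ on a finite model $\I$ of $\T$. The names $E^c$ and $A^c$ never
change. Just before $\alpha_c$ applies $\beta$, the $\Gamma$-reduct is therefore
the $c$-th renamed reduct of $\I$, together with isolated nodes created earlier.
As $q$ is connected, a node of $\I$ is put in $M^c$ iff it belongs to
$(q^c)^\I$. Thus the inner test succeeds iff $\I\models\Phi$. It follows that
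$\alpha$ fails to be $(F\isa\bot)$-preserving iff $\Phi$ has a finite model.
\end{proof}

The algorithm does not depend on $\B$. In particular, connected updates that are
verifiable separately remain so when used together.

\subsection{Updates over a Fixed Domain}

If $\m{old}$ is the only tag, an update consists of one query $q_E$ for each
name $E\in\Sigma$. In this case the original basic actions already cover the
whole decidable side.

\begin{theorem}\label{thm:fixed}
Let $\B$ be a finite set of connected updates that create no nodes. If all their
queries $q_E$ are expressible, then each member of $\B$ can be simulated by a
sequence of basic actions with auxiliary names, and \textup{SV($\B$)} is
co\textsc{NExpTime}-complete. Otherwise \textup{SV($\B$)} is undecidable.
\end{theorem}

\begin{example}
Each of $\beta_1$ and $\beta_2$ from Example~\ref{ex:updates} makes verification
undecidable. The query of $\beta_1$ distinguishes a triangle from a hexagon
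covering it. The query of $\beta_2$ can return distinct nodes that are not
adjacent, which no pure role does.
\end{example}

\subsection{Materializing Joins}

Joins can nevertheless be verified when their results are stored in new nodes.
Say that a $k$-ary query $q$ \emph{lifts} if, for every covering $\pi:\J\to\I$
between finite interpretations, every node $u$ of $\J$ and every $i\leq k$, the
map $\pi$ induces a bijection
\[
\{\bar b\in q^\J\mid b_i=u\}\longrightarrow\{\bar a\in q^\I\mid a_i=\pi(u)\}.
\]

For conjunctive queries (CQs) this has a syntactic description. We take CQs to
have distinct answer variables and no equality atoms, and view a CQ as an
interpretation whose nodes are its variables. It is a \emph{core} if every
homomorphism to itself that fixes the answer variables is bijective. Every CQ is
equivalent to a core, unique up to isomorphism. A CQ with a connected graph is
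\emph{free-connex acyclic} if that graph is a tree in which the answer variables
induce a subtree. This is the notion of \cite{BDG07} for unary and binary
relations.

\begin{theorem}\label{thm:joins}
For a connected query $q$, the problem \textup{SV($\{\m{mat}(q)\}$)} is
decidable iff $q$ lifts. A CQ with a connected graph lifts iff its core is
free-connex acyclic.
\end{theorem}

\begin{example}
Static verification with $\beta_3$ is decidable, for arbitrary KBs of $\LL$. By
Theorem~\ref{thm:sv} it remains so if later actions modify the stored triples or
materialize further free-connex acyclic joins over them. With $\beta_4$, which
omits the project from each triple, it is undecidable.
\end{example}

\section{Related Work}

Our setting and the regression of basic and conditional actions come from
\cite{ACOS}. The method has since been applied to path constraints \cite{COS16}
and to SHACL \cite{AKOPS}. Brenas, Echahed and Strecker \cite{BES18} study which
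DLs are closed under the substitutions that graph rewriting requires. Benedikt,
Griffin and Libkin \cite{BGL98} investigate which transactions have weakest
preconditions in first-order logic and its extensions. In these works the
existence of preconditions is a means of verification. Theorem~\ref{thm:sv}
shows that, for connected first-order updates over $\LL$, it is also necessary.

Boneva et al.\ \cite{BGHMS23} decide type checking for transformations with node
constructors and acyclic regular path queries, including projection. Their
schemas consist of participation constraints between node labels. Their result
is incomparable with ours: we have no recursion, but allow nested concepts,
nominals, role operations and conditional sequences of updates.

Many particular constructors are known to make DLs undecidable. Examples are
role-value maps \cite{SS89}, number restrictions on composed roles \cite{BS99},
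and number restrictions on transitive roles \cite{HST00}; similar results hold
for SHACL \cite{PKMN20}. Merging edges through functional super-roles, as in
Lemma~\ref{lem:grid}, is a familiar device in tiling reductions. To our
knowledge, the extraction of a forced cycle from an arbitrary inexpressible
connected query, and the resulting classifications, are new.

The characterization of modal and guarded logics by locality and locally acyclic
covers is due to Otto \cite{Otto04,Otto19}, and Lemma~\ref{lem:expr}(a) is a
variant of his theorems. Van Benthem, ten Cate and V\"a\"an\"anen \cite{BCV09}
prove Lindstr\"om theorems for graded modal logic and the binary guarded
fragment. There an invariance property is assumed, whereas here it is derived
from decidability. Ten Cate and Comer \cite{CC25} show that extensions of
two-variable logic with Craig interpolation are undecidable.

Free-connex acyclic queries were introduced for efficient enumeration
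\cite{BDG07}. The second part of Theorem~\ref{thm:joins} is closely related to
the work of G\"obel, Goldberg and Roth \cite{GGR24}, who determine when
Weisfeiler--Leman equivalence preserves the number of answers to a CQ.

\section{Conclusions}

We have shown that, among connected first-order extensions, no concept or role
constructor can add expressive power to $\LL$ on finite graphs while keeping
finite satisfiability decidable. We have also shown that regression verifies
every connected first-order update that can be added to the action language
without losing decidability. The new decidable cases come from node creation,
and include all connected free-connex acyclic joins.

Three questions remain open. First, we do not classify updates that are not
connected. The statement would have to change for them, since inserting the
product of two concepts into a role preserves decidability \cite{AKOPS}. Second,
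we give no elementary bound for verification with node creation, and its exact
complexity remains to be found. Third, Theorem~\ref{thm:max}(iii) says nothing
about constructors that differ from a concept only on infinite interpretations.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
(a) By induction, a pure role relates only equal or adjacent nodes. The two
equivalences follow by simultaneous induction on $C$ and $r$. For names they
hold by the definition of a covering. For $\m{id}$ and for number restrictions,
use that $\pi$ maps $u$ and its neighbors bijectively to $\pi(u)$ and its
neighbors. The remaining cases are immediate.

(b) Let $E$ be the set of undirected edges of $\I$. Define $\J$ on
$\Delta^\I\times\mathbb{Z}_2^E$. Give $(u,z)$ the type of $u$. For each edge
$e=\{u,v\}$, join $(u,z)$ to $(v,z+\mathbf{1}_e)$ with the type of $(u,v)$,
where $\mathbf{1}_e$ is the unit vector of $e$. The first projection is a
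surjective covering. A cycle of $\J$ projects to a closed walk that never
immediately reverses an edge, so the edges of this walk contain a cycle of $\I$.
The walk uses every edge an even number of times. Hence the girth at least
doubles, and it remains to iterate the construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Let $k\geq1$ bound the quantifier rank of $q$. By Gaifman's theorem
\cite{Gaifman}, one can compute $\rho\geq1$ from $k$ such that two tuples of the
same structure, finite or not, agree on $q$ whenever their $\rho$-balls are
isomorphic by a map matching the tuples. Apply this to the disjoint union of
$\I$ and a copy of $N_\rho(\bar a)$. By connectedness, $\bar a$ is an answer in
$\I$ iff it is an answer in $N_\rho(\bar a)$.

We define the \emph{$d$-profile} of an ordered pair $(u,v)$ of adjacent nodes.
Its $0$-profile consists of the types of $(u,v)$ and of $v$. Its $(d+1)$-profile
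also records, for each $d$-profile $\tau$, the number of neighbors $w\neq u$ of
$v$ such that $(v,w)$ has $d$-profile $\tau$. All numbers are truncated at $k$,
so there are finitely many $d$-profiles.

The pairs with a given profile $\tau$ are defined by a pure role $R_\tau$. For
$d=0$, take a Boolean combination of $\Sigma^\pm$ within $\m{Adj}_\Sigma$, and
restrict it to the concept describing the type of $v$. For the induction step,
the adjacent pairs $(u,v)$ such that $v$ has at least $n$ $R_\tau$-successors
other than $u$ are defined by
\[
(R_\tau^-)|_{{\geq}(n+1)\,R_\tau.\top}\ \cup\
(\m{Adj}_\Sigma\setminus R_\tau^-)|_{{\geq}n\,R_\tau.\top}.
\]
Each $(d+1)$-profile is a Boolean combination of these roles within the role of
a $0$-profile.

The \emph{profile of a node} $a$ consists of its type and, for each
$(\rho-1)$-profile $\tau$, its number of $R_\tau$-successors, truncated at $k$.
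It is defined by a pure concept and depends only on $N_\rho(a)$. For each such
profile we can build a finite tree of depth at most $\rho$ whose root has this
profile, by taking exactly the recorded numbers of children. Let $q^*$ be the
disjunction of the profiles for which this root satisfies $q$. This gives (a).
Every node has exactly one profile, which gives the claim about negation.

For (b), it suffices to show that two trees of depth at most $\rho$ whose roots
have the same profile are equivalent in the $k$-round
Ehrenfeucht--Fra\"{\i}ss\'e game, with the roots distinguished. Use induction on
the depth. When Spoiler first enters the subtree of a child, Duplicator selects
an unused child on the other side whose pair with the root has the same profile.
There is one, because the numbers agree up to $k$ and at most $k$ subtrees are
entered. Inside these two subtrees she follows the strategy given by the
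induction hypothesis.

For binary $q$, a ball $N_\rho(a,a')$ without cycles around an adjacent pair
consists of two trees of depth at most $\rho$ joined at their roots. By the same
game, the $\rho$-profiles $\tau$ of $(a,a')$ and $\tau'$ of $(a',a)$ determine
whether $(a,a')$ is an answer. Let $q^*$ be the union of the roles
$R_\tau\cap R_{\tau'}^-$ for which it is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expr}]
(a) Expressible queries are invariant by Lemma~\ref{lem:cover}(a). Suppose $q$
is invariant. Given a finite $\I$, take a surjective covering from a finite $\J$
of girth greater than $2\rho+1$. The queries $q$ and $q^*$ agree on $\J$ and are
both invariant, so they agree on $\I$. Finally, agreement with $q^*$ makes $q$
expressible.

(b) One direction is immediate. For the other, suppose that
$\theta(x)=\exists y\,(q(x,y)\land s(x,y))$ is expressible, and hence invariant.

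First, $q$ returns only equal or adjacent nodes. Otherwise take
$(a,a')\in q^\I$ with $a,a'$ distinct and not adjacent, and set
$s^\I=\{(a,a')\}$. Let $\J$ consist of two disjoint copies of the
$\Sigma$-reduct of $\I$, indexed by $0$ and $1$, with
$s^\J=\{(a_0,a'_1),(a_1,a'_0)\}$. Then $\J$ covers $\I$. As $q$ is connected and
does not mention $s$, we have $\theta^\J=\emptyset$. But $a\in\theta^\I$, which
contradicts invariance.

Second, let $\pi:\J\to\I$ be a covering between finite $\Sigma$-interpretations,
and let $u,v$ be equal or adjacent in $\J$. Set $s^\I=\{(\pi(u),\pi(v))\}$, and
let $s^\J$ consist of all equal or adjacent pairs over this pair. Then $\pi$ is
still a covering, and $v$ is the only $s$-successor of $u$. The invariance of
$\theta$ shows that $(u,v)\in q^\J$ iff $(\pi(u),\pi(v))\in q^\I$.

Now let $C$ be the shadow of $q(x,x)$, and let $r=q^*\cup\m{id}|_C$. By the
first step and Lemma~\ref{lem:shadow}, $q$ and $r$ agree on finite
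interpretations of sufficiently large girth. By both steps and
Lemma~\ref{lem:cover}, they agree on all finite interpretations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axioms}]
Assume that every finite model of $\top\isa\theta$ satisfies
$\top\isa\theta^*$. For a substitution $\sigma$, let $\sigma(\I)$ be the
interpretation over the domain of $\I$ that interprets each name $E$ of $\theta$
as $\sigma(E)^\I$. Then $(\theta\sigma)^\I=\theta^{\sigma(\I)}$, and likewise
for $\theta^*$. We claim that
\[
\T\land\textstyle\bigwedge_i(\top\isa\theta\sigma_i)
\qquad\text{and}\qquad
\T\land\textstyle\bigwedge_i(\top\isa\theta^*\sigma_i)
\]
are equisatisfiable over finite interpretations. A finite model $\I$ of the
first satisfies the second, by the assumption applied to each $\sigma_i(\I)$.
Conversely, the second is a TBox. If it has a finite model, then by
Lemma~\ref{lem:cover} it has a finite model $\J$ of girth greater than
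$2\rho+1$. Pure roles relate only equal or adjacent nodes, so each
$\sigma_i(\J)$ also has girth greater than $2\rho+1$. Thus $\theta$ and
$\theta^*$ agree on it, and $\J$ satisfies the first conjunction.

For fixed $\theta$ this reduction is polynomial, which gives the
\textsc{ExpTime} upper bound. The lower bound is inherited from $\mathcal{ALC}$
TBoxes, which have the finite model property.

Now assume that some finite model of $\top\isa\theta$, of degree $D$ say,
violates $\top\isa\theta^*$. Let $\PP$ consist of the pairs $(\I,a)$ where $\I$
is a finite model of $\top\isa\theta$ of degree at most $D$ and
$a\notin(\theta^*)^\I$. By Lemma~\ref{lem:shadow}(b), each such $N_\rho(a)$ has
a cycle. Choose $(\HH,b)$ and $Z$ as in Lemma~\ref{lem:force}. If a finite model
$\J$ of $\top\isa\theta$ covers $\HH$, then $(\J,b')\in\PP$ for all $b'$ over
$b$, by Lemma~\ref{lem:cover}(a). So the covering closes $Z$, and
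Lemma~\ref{lem:grid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The queries $q_E$ of each $\beta\in\B$ are connected by (U1). Suppose that
SV($\B$) is decidable. By Theorem~\ref{thm:sv}, $\beta$ admits regression. So
$q_A=\beta^{-1}A$ is expressible for each concept name $A$. For a role name $p$
and a fresh $s$, the query $\beta^{-1}\exists(p\cap s).\top$ is
$\exists y\,(q_p(x,y)\land s(x,y))$. Thus $q_p$ is expressible by
Lemma~\ref{lem:expr}(b).

Conversely, let each $q_E$ be expressed by $X_E$. We simulate $\beta$ by
executing $E':=X_E$ for all $E\in\Sigma$, with fresh names $E'$, and then
$E:=E'$ for all $E\in\Sigma$. For fixed $\B$ this enlarges an action only
linearly.

To recognize an action that is not $\K$-preserving, ground it with fresh
individual names and guess the branches taken. Introduce a fresh name for the
result of each basic action along this execution, and define it by two
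inclusions in terms of the preceding names. Conjoin these definitions with the
guessed outcomes of the tests, with $\K$ over the initial names, and with
$\neg\K$ over the final names. The resulting KB has polynomial size. It has a
finite model for some guess iff the action is not $\K$-preserving. This gives
the co\textsc{NExpTime} upper bound. The lower bound holds already without
additional updates \cite{ACOS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joins}]
Let $\beta=\m{mat}(q)$. This update is connected, so by Theorem~\ref{thm:sv} the
first claim amounts to showing that $\beta$ admits regression iff $q$ lifts.

Suppose that $q$ lifts. Let $C$ be pure, and let $\pi:\J\to\I$ be a covering
between finite interpretations over the names of $\beta$ and $C$. Extend $\pi$
to the new nodes by $\pi(i,\bar b)=(i,\pi(\bar b))$. We check that this is a
covering $\beta(\J)\to\beta(\I)$. On the old nodes, the update only empties some
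names. The new neighbors of an old node $u$ are the nodes $(i,\bar b)$ with
$b_i=u$; these are mapped bijectively to the new neighbors of $\pi(u)$, because
$q$ lifts. The neighbors of $(i,\bar b)$ are $b_i$ and those of the nodes
$(i\pm1,\bar b)$ that exist, and they too are mapped bijectively. All types are
preserved. By Lemma~\ref{lem:cover}(a), $\beta^{-1}C$ is invariant, and hence
expressible.

Suppose that $\beta$ admits regression. Fix $\pi:\J\to\I$, $u$, $i$, and any
$k$-tuple $\bar a$ in $\I$ with $a_i=\pi(u)$. Interpret fresh concept names
$B_j$ as $\{a_j\}$ in $\I$ and as $\pi^{-1}(a_j)$ in $\J$. Then $\pi$ is still a
covering. Let $X_j$ be $\exists\m{arg}.B_j$ preceded by $j-i$ occurrences of
$\exists\m{next}$ if $j\geq i$, and by $i-j$ occurrences of $\exists\m{next}^-$
otherwise. Put
\[
C_n={\geq}n\,\m{arg}^-.(P_i\sqcap X_1\sqcap\dots\sqcap X_k).
\]
A node $x$ satisfies $\beta^{-1}C_n$ iff at least $n$ answers $\bar b$ have
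$b_i=x$ and $b_j\in B_j$ for all $j$. These queries are invariant. Taking
$n=1,2$, the number of answers in $\J$ over $\bar a$ with $i$-th entry $u$ is
one if $\bar a\in q^\I$, and zero otherwise. So $q$ lifts.

For the second claim, let $q$ be a core with a connected graph and $n$
variables. Suppose it is free-connex acyclic. Its quantified variables form
trees, each attached to one answer variable. From the leaves upward, these trees
can be written as pure concepts, using role intersections for parallel atoms and
$\m{Self}$ for loops. Thus $q$ is equivalent to a conjunction of pure concepts
on the answer variables and pure roles along the edges of a tree on them. By
Lemma~\ref{lem:cover}(a), answers project to answers, and every pair
$(\pi(u),a')$ in a pure role has exactly one lift in that role starting at $u$.
Proceeding outward from $x_i$, we see that $q$ lifts.

Conversely, suppose that $q$ lifts. View $q$ as an interpretation, and take a
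surjective covering $\pi:\J\to q$ with $\J$ finite and of girth greater than
$2n$. The answer $\bar x$ lifts to an answer in $\J$, witnessed by a
homomorphism $h:q\to\J$. The homomorphism $\pi\circ h$ fixes $\bar x$, so it is
bijective. Hence $h$ embeds the graph of $q$ in that of $\J$, and the graph of
$q$ is a tree.

If the answer variables do not induce a subtree, there is a path
$x_i,y_1,\dots,y_l,x_j$ with $l\geq1$ whose inner variables are quantified.
Obtain $\I$ from $q$ by adding a twin $y_1'$ of $y_1$, with the same type and
the same edges to the other variables. The tree $q$ embeds in $\I$ in two ways,
through $y_1$ and through $y'_1$, and both give the answer $\bar x$. Take a
surjective covering of $\I$ from a finite interpretation of girth greater than
$2n$, and lift both embeddings from the same node over $x_i$. Since $q$ lifts,
the two resulting answers coincide. The two lifts of the path then have the same
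endpoints but different second nodes. Together they contain a cycle of length at
most $2n$, a contradiction.
\end{proof}

\end{document}
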